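# Near-optimal quarantine durations for infectious diseases with an unknown contact pattern

Claude

*Autonomous unpublished manuscript*

**Summary.** An individualized quarantine rule should stop transmission while confining uninfected people as briefly as possible. The best such rule depends on who infects whom, which is rarely known. We show that this knowledge is worth at most a factor
$$\alpha(\theta)=\frac{2}{1+\sqrt{1-\theta}},$$
where $\theta$ is the proportion of infected people whom quarantine can reach. We give an explicit rule that sets the duration for each group from that group's recent incidence and transmission timing alone. For every reciprocal contact pattern that quarantine can control, the rule contains the epidemic. Its long-run average quarantine duration is at most $\alpha(\theta)$ times that of the best fixed rule chosen with full knowledge of the pattern. The guarantee tolerates errors in the data and does not depend on the number of features. No procedure, even a centralized and randomized one, has this guarantee with a smaller factor. At 80% coverage the factor is 1.38.

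## 1. Introduction

The purpose of quarantine is to prevent infections, and much of its cost falls on people who turn out to be healthy. The usual duration is a high quantile of the incubation period (Farewell et al., 2005). Wang and Wang (2021) allowed the duration to depend on a feature $x$, such as age. They minimized the average quarantine duration (AQD) of uninfected people under a bound on the probability that an infected person leaves before symptom onset. Their rule thresholds the density ratio
$$f_1(t\mid x)\,f_1(x)/f_0(x),\tag{1}$$
where $f_1(t\mid x)$ is the incubation density and $f_1,f_0$ are the feature densities of infected and uninfected people. They left open how to control onward infection more precisely, and reported a referee's concern that the necessary data would be hard to obtain. The question matters because escapes differ in their consequences. Section 3 shows that, for the same reproduction number, (1) can cost arbitrarily many times more than necessary.

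When the contact pattern is known, allocating an intervention under a constraint on the reproduction number is a classical problem (Hill and Longini, 2003). It is convex for positive semidefinite contact matrices (Cairns, 1989; Delmas et al., 2021), and in Markov models where one controls removal rates (Talaei et al., 2024). In general it is not convex. For the related node-removal problem, Saha et al. (2015) obtained logarithmic approximation factors with a relaxed constraint.

Less is known when the pattern is unknown. The closest work is that of Wallinga et al. (2010). They observed that, when contacts are reciprocal, the marginal value of an intervention can be read from incidence data and is essentially a squared incidence. This is a first-order statement, and it can lead to a poor local optimum (Section 3). Decentralized feedback controllers have been shown to limit or eliminate network epidemics (Ye et al., 2022; Wang et al., 2022; Walsh et al., 2023). To our knowledge, their cost has not been bounded in terms of the optimal allocation. Hoffmann and Caramanis (2018) studied a different uncertainty, namely noisy infection states on a known graph.

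In this paper we determine the worst-case cost of not knowing the contact pattern. Our rule makes two changes to (1): it squares the ratio $f_1(x)/f_0(x)$, and it divides by a correction involving the hazard of the incubation period. The correction turns the local statement of Wallinga et al. into a global bound (Theorem 1). It also makes the epidemic stable when the rule is refitted every day (Theorem 2). Theorem 3 shows that the resulting factor cannot be improved. All proofs are in the appendices.

## 2. Optimal quarantine rule

Let $P_0$ be the law of the feature $X$ among uninfected people. The feature space is arbitrary. We write $\mathbb E_0$ for expectation under $P_0$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_0)$.

An infected person with feature $x$ who is not quarantined causes a share $w_k(x)$ of his or her transmission on day $k$ after exposure. Here $k=1,\dots,L$ and $\sum_kw_k(x)=1$. If transmission is attributed to the day of symptom onset, $w(x)$ is the discretized incubation distribution. Quarantine reaches a proportion $\theta\in(0,1)$ of infected people and prevents their transmission while it lasts. Put $m=1-\theta$ and $\alpha=2/(1+\sqrt m)$.

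A quarantine rule is a possibly randomized duration in $\{0,\dots,L\}$. It is described by measurable functions $1\ge q_1(x)\ge\dots\ge q_L(x)\ge0$, where $q_k(x)$ is the probability of being held on day $k$. Its AQD and the share of transmission that it lets through are
$$A(q)=\mathbb E_0\sum_kq_k(X),\qquad \eta_q(x)=1-\theta\sum_kw_k(x)q_k(x).$$

Contacts are described by the next-generation operator
$$Ky(x)=\int\kappa(x,x')y(x')\,dP_0(x').$$
The effective reproduction number $R(q)$ is the spectral radius of $y\mapsto K(\eta_qy)$, and $R_0$ is that of $K$. A planner who knew $\kappa$ could attain
$$A^*=\inf\{A(q):R(q)\le1\}.\tag{2}$$
We call (2) the oracle cost. Our planner knows $w$ and $\theta$, but neither $\kappa$ nor $R_0$.

**Remark 1.** Suppose that $\kappa$ is constant and let $\epsilon$ be the escape probability. Then $R(q)=(1-\theta)R_0+\theta\epsilon R_0$, which is the formula in Remark 1 of Wang and Wang (2021). For general $\kappa$, the escape probability does not determine $R(q)$.

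### 2.1 Derivation of the rule

We use the following conditions.

**Condition 1.** $L\ge2$, and $w_k(x)\ge\omega>0$ for all $k$ and $x$.

**Condition 2.** The kernel $\kappa$ is nonnegative, symmetric and square integrable, and $mR_0\le\rho$ for some $\rho\in(0,1)$.

Condition 1 imposes no shape on the timing of transmission. The symmetry in Condition 2 expresses reciprocity of contacts. Its last part says that quarantining everyone within reach would stop the epidemic. Under Condition 2, $R_0=\|K\|$ and $R(q)=\|\eta_q^{1/2}K\eta_q^{1/2}\|$.

Fix $x$ and omit it from the notation. Put $F_k=w_1+\dots+w_k$ and $F_0=0$. Let $G$ be the least concave majorant on $[0,L]$ of the points $(k,F_k)$; this is the ironing device of Myerson (1981). For $t\in[0,L]$, let $i\le t\le j$ be neighbouring integers at which $G$ touches these points. Let $q^t$ be the lottery between durations $i$ and $j$ with mean $t$. It is continuous and nondecreasing in $t$, and it lets through the share
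$$\eta(t)=1-\theta G(t).$$
By Jensen's inequality, every rule with mean duration $t$ lets through at least $\eta(t)$. The function $\eta$ is convex and piecewise linear, and it decreases from $1$ to $m$.

For $0\le t<L$, let $b(t)=-\eta'(t+)\in[\theta\omega,\theta]$ and
$$\tau(t)=t+\eta(t)/b(t).$$
Thus $\tau(t)$ is the point where the right tangent to $\eta$ at $t$ reaches zero. For a threshold $c>0$ and an incidence level $Z\ge0$, define
$$t_c(Z)=\sup\Big\{t\in[0,L):\ Z^2\,\frac{\eta(t)}{\tau(t)}\ge c\Big\},\qquad \Phi(Z)=\eta(t_c(Z))\,Z,\tag{3}$$
with $\sup\emptyset=0$. When $Z$ is a function of $x$, we apply (3) at each $x$ separately.

**Theorem 1.** *Under Conditions 1 and 2, every nonnegative $Z\in L^2(P_0)$ satisfies*
$$\mathbb E_0\,t_c(Z)\le\alpha A^*+c^{-1}\big\langle\Phi(Z),\,|Z-K\Phi(Z)|\big\rangle.\tag{4}$$
*In particular, suppose that $Z>0$ is a steady state, that is, $Z=K\Phi(Z)$. Then the rule $q^{t_c(Z)}$ has reproduction number $1$ and AQD at most $\alpha A^*$.*

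The proof is given in Appendix A.

To compare (3) with (1), note that incidence relative to $P_0$ is proportional to $f_1(x)/f_0(x)$. Also, $b$ is proportional to the ironed incubation density. With $h=-\eta'/\eta$, rule (3) therefore thresholds
$$\Big\{\frac{f_1(x)}{f_0(x)}\Big\}^2\frac{f_1(t\mid x)}{1+t\,h(t\mid x)}.\tag{5}$$
One factor $f_1(x)/f_0(x)$ measures how likely a person is to be infected. By reciprocity, the other measures how much an escape would contribute to later generations. The denominator discounts further days for groups that are already held for a long time. This keeps the rule from concentrating on one side of a contact pattern when the other side would be cheaper.

**Remark 2.** Suppose that the kernel is $s_1(x)\kappa(x,x')s_2(x')$ with $\kappa$ symmetric and $s_1,s_2$ known and positive. Multiplying incidence by $(s_2/s_1)^{1/2}$ restores symmetry. This covers known differences in susceptibility and infectivity. It also covers a known difference between $P_0$ and the feature distribution of the general population.

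### 2.2 Estimation during an outbreak

Theorem 1 does not say that a steady state is ever reached. A rule changes the distribution of future cases, from which the next rule is estimated. We now analyze this feedback.

Let $z_n\ge0$ be the density with respect to $P_0$ of the infections on day $n$, and let $q_n$ be the rule in force on that day. We use the renewal model (see, for example, Fraser, 2007)
$$z_n=Ky_n+e_n,\qquad y_n=\sum_{k=1}^Lw_k(1-\theta q_{n,k})z_{n-k},\qquad n\ge1.\tag{6}$$
The term $e_n$ collects imported cases, random fluctuation and model error. The cost on day $n$ is $A_n=A(q_n)$, the number of uninfected people in quarantine per unit of daily intake. Each day's rule applies to everyone exposed in the previous $L$ days, so a stricter rule may recall someone already released.

On day $n$ we have estimates $\hat z_{n,k}\ge0$ of the past incidences $z_{n-k}$. For each $x$, the procedure has two steps.

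1. Compute $\hat Z_n=\sum_kw_k\hat z_{n,k}$, the estimated infectiousness in the absence of quarantine.
2. Use $q_n=q^{t_n}$, where $t_n$ is the smallest $t\in[0,L]$ with
$$\sum_kw_k(1-\theta q_k^t)\hat z_{n,k}=\Phi(\hat Z_n).\tag{7}$$

A solution exists because the left side moves continuously from $\hat Z_n$ to $m\hat Z_n$. If the estimated incidence has been constant for $L$ days, then $t_n=t_c(\hat Z_n)$. No group needs data from any other group.

The threshold only fixes the unit of incidence, so we measure incidence in units of $\sqrt c$ and take $c=1$. All functions are assumed to lie in $L^2(P_0)$. Define
$$d_n=\sum_kw_k|\hat z_{n,k}-z_{n-k}|,\qquad \delta_n=\|e_n\|+\|d_n\|,$$
$$\Delta_N^2=\frac1N\sum_{n=1}^N\delta_n^2,\qquad I=\sum_{j=1-L}^0\|z_j\|^2.$$
The errors may be biased, dependent or adversarial. Errors in the most recent counts receive little weight when there is little transmission in the first days after exposure.

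**Theorem 2.** *Under Conditions 1 and 2, there are constants $C$ and $\beta\in(0,1)$, depending only on $\theta,L,\omega$ and $\rho$, such that procedure (7) satisfies, for every $N\ge1$,*
$$\|z_N\|^2\le C\Big(1+\beta^NI+\sum_{n=1}^N\beta^{N-n}\delta_n^2\Big),\tag{8}$$
$$\frac1N\sum_{n=1}^N(A_n-\alpha A^*)_+\le C\Big(\frac{1+I}N+\Delta_N\Big)^{1/2}.\tag{9}$$
*If there are no errors, then $\limsup_nA_n\le\alpha A^*$.*

The proof is given in Appendix B.

By (8), incidence is brought down geometrically to the order of $\sqrt c$ or of the errors, whichever is larger. The planner chooses $c$, and the factor $\alpha$ does not depend on this choice. Because of the positive part in (9), cheap days cannot compensate for expensive ones. The constants involve no smoothness, spectral gap or dimension of the feature.

The theorem holds along every path, so it also applies to stochastic epidemics. Suppose that there are finitely many strata, with masses $p_x$, and that $\nu p_xz_n(x)$ is the number of infections in stratum $x$ on day $n$. Given the past, let this number be Poisson with mean $\nu p_xKy_n(x)$. Suppose that each infection is recorded independently with a known probability $\pi$, and estimate $z_n(x)$ by the recorded count divided by $\pi\nu p_x$.

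**Corollary 1.** *In this model, let the initial values be fixed and let $\lambda=\pi\nu\min_xp_x\ge1$. For $N\ge\max(L,I)$, the expectation of the left side of (9) is at most $C\{(1+I)/N+\lambda^{-1/2}\}^{1/2}$.*

**Remark 3.** One may require incidence to shrink by a factor $\zeta<1$ per day. Put $S=\sum_kw_k\zeta^{-k}$. Then $\zeta^{-n}S^{1/2}z_n$ satisfies (6) with weights $w_k\zeta^{-k}/S$ and the symmetric operator $S^{1/2}KS^{1/2}$. If this operator satisfies Condition 2 and the rescaled errors are bounded, Theorem 2 gives $\|z_n\|=O(\zeta^n)$. The cost is then compared with that of the cheapest fixed rule achieving the same decay.

**Remark 4.** If the true operator on day $n$ is $K_n$, the term $(K_n-K)y_n$ can be included in $e_n$. Theorem 2 then applies on any window of days with any reference operator $K$ satisfying Condition 2. The procedure does not need to know that contacts have changed.

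### 2.3 Optimality of the factor

A *procedure* is now any method of choosing $q_n$ from the past. It may be randomized, may pool all groups, may know $R_0$, and may observe past incidence exactly. Take $M$ equally likely strata, $R_0=m^{-1/2}$, and $z_j=1$ for $j\le0$.

**Theorem 3.** *Fix $\theta\in(0,1)$, $L\ge2$ and $0<a<\alpha$. There are weights $w$ satisfying Condition 1 and a constant $\gamma>0$ with the following property. Let $H>1$, $\delta>0$ and $N>\gamma^{-1}\log H$, and let $M\ge(R_0H/\delta)^2\log(12N)$ be even. Then every procedure fails in at least one of two ways.*

*(i) For $\kappa\equiv R_0$ and no errors, with probability at least $1/2$, $\|z_n\|>H$ for some $n\le N$.*

*(ii) For some kernel satisfying Condition 2 with the same $R_0$, and some perturbations with $\|e_n\|\le\delta$, with probability at least $1/3$, $A_n\ge aA^*+\gamma$ on at least $\gamma N$ of the first $N$ days.*

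The proof is given in Appendix C.

The number $H$ may be arbitrarily large and $\delta$ arbitrarily small. Hence no procedure satisfies (8) and (9) with $\alpha$ replaced by a smaller constant. The obstacle is a division of the population into two halves that infect only each other. The oracle quarantines one half. From incidence data, however, this population looks homogeneous for a time that is exponential in $M$.

**Remark 5.** Without reciprocity, no finite factor is possible. Let $Ky=R_0\,\mathbb E_0(y\mid X\in B)$, where the hidden set $B$ contains one randomly chosen stratum from each block of $r$ strata. Then $A^*\le L/r$. For large $M$, the argument of Appendix C hides $B$ in the same way, and $r$ is arbitrary.

## 3. Examples

We compare the rules in two cases that can be solved exactly. Both have two strata, with masses $p$ and $1-p$.

**Example 1: the density ratio can lose an unbounded factor.** Let $L=2$ and $w=(1-\omega,\omega)$, with $\omega=\sqrt{p\theta}/2$ and $p$ small. Let $\kappa(x,x')=v_xv_{x'}$, where $pv_1^2=1$ and $(1-p)v_2^2=\theta$. Then
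$$R(q)=\eta_q(1)+\theta\eta_q(2),$$
and $f_1/f_0$ is proportional to $v$ under every rule. Holding stratum 1 for two days gives $R=1$, so $A^*\le2p$.

The index (1) ranks the first day of stratum 1 highest. Since $v_2(1-\omega)>v_1\omega$, it ranks the first day of stratum 2 next. Holding stratum 1 for one day leaves $R=1+\theta\omega$. To reach $R=1$, a fraction $\omega/\{\theta(1-\omega)\}$ of stratum 2 must then be held. Whatever escape probability is prescribed, a rule based on (1) with $R\le1$ therefore costs at least
$$\frac{1-p}{4\sqrt{p\theta}}\,A^*.$$
This factor tends to infinity as $p\to0$.

**Example 2: squaring is not enough.** Let $w_k=1/L$, so that $\tau\equiv L/\theta$. Suppose that contacts occur only between the two strata, that $R_0=m^{-1/2}$, and that $m<p/(1-p)<1$. Then $R=(\eta_1\eta_2/m)^{1/2}$.

Hold stratum 2 for $L$ days and leave stratum 1 free. This gives $R=1$, with steady-state incidences satisfying $Z_1^2/Z_2^2=m(1-p)/p<1$. The policy thus confirms itself under both (1) and the squared-incidence index. It costs $(1-p)L$, whereas holding stratum 1 costs $pL$. The ratio can be arbitrarily close to $1/m$.

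Rule (3) avoids this. In any positive steady state, reciprocity gives $p\eta_1Z_1^2=(1-p)\eta_2Z_2^2$, so stratum 1 has the larger index $\eta Z^2/\tau$. Rule (3) holds stratum 1 alone and costs $pL$.

| Coverage $\theta$ | 0.5 | 0.8 | 0.9 |
|---|---|---|---|
| Worst ratio to $A^*$, density ratio (1) | $\infty$ | $\infty$ | $\infty$ |
| Worst ratio to $A^*$, squared incidence | $\ge2$ | $\ge5$ | $\ge10$ |
| Worst ratio to $A^*$, proposed rule | 1.17 | 1.38 | 1.52 |

## 4. Discussion

Onward infection can be controlled at nearly minimal cost without estimating who infects whom. Apart from the coverage, the inputs are those already used in (1), with the feature ratio scaled by the current case count.

The results concern the linear renewal model, with known coverage and transmission timing. As in Wang and Wang (2021), the intake of uninfected people has a fixed feature distribution. The examples are analytical, and we have not evaluated the procedure on outbreak data.

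The constant $\alpha(\theta)$ is sharp as a guarantee that holds on almost every day, uniformly over transmission timings and numbers of strata. Theorem 3 uses a timing concentrated near one day and adversarial small perturbations. A smaller constant may be attainable for a particular disease, or with few strata and abundant data. Theorem 3 also does not cover policies that are judged only by their time-averaged cost and may alternate between very strict and very lax periods. Finally, we do not claim that the rate in (9) is optimal.

## Appendix A. Proof of Theorem 1

We first record the properties of (3) at a fixed $x$.

**Lemma 1.** *Let $t=t_c(Z)$ and $\tilde\tau=Z\Phi(Z)/c$.*

*(a) If $t>0$, then $\tilde\tau\ge\tau(t-)$ and $Z^2\ge c$. If $t<L$, then $\tilde\tau\le\tau(t)$.*

*(b) On $Z>0$, the ratio $\Phi(Z)/Z$ is nonincreasing with values in $[m,1]$, and the product $Z\Phi(Z)$ is nondecreasing.*

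*(c) $\Phi$ is 1-Lipschitz, and $\Phi(Z)\le mZ+\{c/(\theta\omega)\}^{1/2}$.*

*Proof.* The function $\tau$ is constant on each linear piece of $\eta$, jumps upward at kinks, and is right continuous. We have $\tau\ge\tau(0)=1/b(0)\ge1$. Since a tangent takes a value at most $\eta(0)=1$ at zero, we also have $\tau\le1/(\theta\omega)$.

It follows that $\eta/\tau$ is strictly decreasing. The inequality in (3) therefore holds to the left of $t$ and fails to its right. Taking one-sided limits gives (a).

The function $t_c$ is nondecreasing, which gives the first claim in (b). Let $Z<Z'$ have durations $t\le t'$. If $t=t'$, the second claim is immediate. If $t<t'$, then (a) gives
$$Z\Phi(Z)\le c\tau(t)\le c\tau(t'-)\le Z'\Phi(Z').$$

For $0<Z<Z'$, part (b) gives $\Phi(Z)Z/Z'\le\Phi(Z')\le\Phi(Z)Z'/Z$. Together with $0\le\Phi(Z)\le Z$, this proves the Lipschitz bound. Finally, if $t=L$ then $\Phi(Z)=mZ$. If $t<L$, then $\Phi(Z)^2\le Z\Phi(Z)\le c\tau(t)\le c/(\theta\omega)$. ∎

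*Proof of Theorem 1.* Let $q^*$ be any rule with $R(q^*)\le1$; one exists by Condition 2. Put $\eta^*=\eta_{q^*}$ and $T=\sum_kq_k^*$, so that $\eta^*\ge\eta(T)\ge m$. Write $t=t_c(Z)$ and $y=\Phi(Z)$.

*Step 1: a pointwise inequality.* Fix $x$ with $Z>0$. Let
$$\ell(s)=a_0(1-s/\tilde\tau)$$
be the line through $(t,\eta(t))$ and $(\tilde\tau,0)$. By Lemma 1(a), its slope has absolute value at most $b(t-)$ if $t>0$, and at least $b(t)$ if $t<L$. Hence $\ell\le\eta$ on $[0,L]$, and in particular $a_0\le1$.

Set $g=\min(1,\eta^*/a_0)^{1/2}$. Then $\sqrt m\le g\le1$. Since $\eta^*\ge\ell(T)$, we have $1-g^2\le T/\tilde\tau$. Consequently
$$2(1-g)=\frac{2(1-g^2)}{1+g}\le\frac{\alpha T}{\tilde\tau},\qquad \frac{\eta(t)g^2}{\eta^*}\le\frac{\eta(t)}{a_0}=1-\frac t{\tilde\tau}.$$
Add these inequalities and multiply by $yZ=c\tilde\tau$. Using $y^2=\eta(t)yZ$, we obtain
$$c(t-\alpha T)\le yZ(2g-1)-y^2g^2/\eta^*.\tag{A1}$$
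Where $Z=0$, we have $t=y=0$, and (A1) holds with $g=1$.

*Step 2: reciprocity.* Since $g\le1$,
$$g(x)g(x')\ge g(x)+g(x')-1.$$
This is the inequality behind the linear relaxation of vertex cover (Nemhauser and Trotter, 1975). Multiply it by $\kappa(x,x')y(x)y(x')\ge0$, integrate, and use symmetry. This gives the first inequality in
$$\mathbb E_0\{y\,(Ky)(2g-1)\}\le\langle yg,K(yg)\rangle\le\mathbb E_0(y^2g^2/\eta^*).\tag{A2}$$
The second follows from $\|(\eta^*)^{1/2}K(\eta^*)^{1/2}\|\le1$.

Combining (A1) and (A2),
$$c\{\mathbb E_0t-\alpha A(q^*)\}\le\mathbb E_0\{y(Z-Ky)(2g-1)\}\le\langle y,|Z-Ky|\rangle.$$
Taking the infimum over $q^*$ proves (4).

In a positive steady state, $\eta^{1/2}Z$ is a positive eigenfunction of $\eta^{1/2}K\eta^{1/2}$ with eigenvalue 1. This operator is compact, self-adjoint and has a nonnegative kernel. Its norm is therefore an eigenvalue with a nonnegative eigenfunction. The two eigenfunctions cannot be orthogonal, so the norm is 1. ∎

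## Appendix B. Proofs of Theorem 2 and Corollary 1

Here $c=1$, and $C$ denotes constants depending only on $\theta,L,\omega$ and $\rho$. Note that $R_0\le1/m$. Put
$$Z_n=\sum_kw_kz_{n-k},\qquad D_n^2=\sum_kw_k(z_{n-k}-Z_n)^2.$$
By (7), $|y_n-\Phi(\hat Z_n)|\le d_n$. Also $|\hat Z_n-Z_n|\le d_n$. Lemma 1(c) therefore gives
$$|y_n-\Phi(Z_n)|\le2d_n,\qquad z_n=K\Phi(Z_n)+\xi_n,\qquad\|\xi_n\|\le C\delta_n.\tag{B1}$$

*Step 1: containment.* By (B1) and Lemma 1(c), $\|z_n\|\le\rho\|Z_n\|+C(1+\delta_n)$. Convexity of the square gives
$$\|z_n\|^2\le\rho\sum_k\mathbb E_0(w_kz_{n-k}^2)+C(1+\delta_n^2).$$
Let $\beta=\rho^{1/(2L)}$ and $V_N=\sum_{n=1}^N\beta^{N-n}\|z_n\|^2$. Multiply by $\beta^{N-n}$ and sum over $n$. Since $\sum_kw_k=1$ pointwise and $\rho\beta^{-L}=\sqrt\rho$,
$$V_N\le\sqrt\rho\,(V_N+\beta^NI)+C\sum_{n=1}^N\beta^{N-n}(1+\delta_n^2).$$
This proves (8). Summing (8) over days, we also get
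$$\sum_{n=1}^N\big(\|z_n\|^2+\|Z_n\|^2\big)\le C(N+I+N\Delta_N^2).\tag{B2}$$

*Step 2: a reference state.* Fix $s\in(0,1]$. The map $Z\mapsto K\Phi(Z)+s$ is continuous and compact on the nonnegative cone of $L^2(P_0)$. The norm of its value is at most $\rho\|Z\|+C$. By Schauder's theorem there is a function $Z^\circ$ with
$$Z^\circ=K\Phi^\circ+s,\qquad\Phi^\circ=\Phi(Z^\circ),\qquad Z^\circ\ge s,\qquad\|Z^\circ\|\le C.$$
The bound on $\|Z^\circ\|$ does not depend on $s$.

*Step 3: an entropy that the rule cannot increase.* Define $\varphi(u)=(u-1)^2$ for $u\ge1$, and $\varphi(u)=(1/u-1)^2$ for $\sqrt m\le u\le1$. Extend $\varphi$ to $[0,\sqrt m]$ as a $C^1$ function with second derivative 2. Then $\varphi(1)=\varphi'(1)=0$, and $2\le\varphi''\le6/m^2$ piecewise. Moreover, $\varphi(v)=\varphi(1/v)$ for $\sqrt m\le v\le1/\sqrt m$.

We claim that, pointwise and for every $Z\ge0$,
$$\varphi\{\Phi(Z)/\Phi^\circ\}\le\varphi(Z/Z^\circ).\tag{B3}$$
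Put $u=Z/Z^\circ$ and $v=\Phi(Z)/\Phi^\circ$. If $u=0$, then $v=0$. Otherwise, Lemma 1(b) shows that $v$ lies between $u$ and $1/u$, and that $m\le v/u\le1/m$. There are three cases.

- If $v$ lies between $1$ and $u$, then (B3) follows from monotonicity of $\varphi$ on each side of 1.
- If $v<1<u$, then $v\ge\max(1/u,mu)\ge\sqrt m$. Hence $\varphi(v)=\varphi(1/v)$, and $1/v\in[1,u]$.
- If $u<1<v$, then $v\le\min(1/u,u/m)\le1/\sqrt m$. Hence $\varphi(v)=\varphi(1/v)$, and $1/v\in[u,1]$.

This proves (B3). The underlying property is nonexpansiveness in the metric of Thompson (1963).

Now put $\psi(z)=\Phi^\circ Z^\circ\varphi(z/Z^\circ)$, pointwise in $x$. Then $\psi(Z^\circ)=\psi'(Z^\circ)=0$ and $2m\le\psi''\le6/m^2$.

Let $Z\ge0$ be in $L^2(P_0)$ and let $v=\Phi(Z)/\Phi^\circ$. The ratio $K\Phi(Z)(x)/Z^\circ(x)$ is an average of the values $v(x')$ and the value $0$. The weights are $\kappa(x,x')\Phi^\circ(x')\,dP_0(x')/Z^\circ(x)$ and $s/Z^\circ(x)$. Jensen's inequality gives
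$$Z^\circ\varphi\{K\Phi(Z)/Z^\circ\}\le K\{\Phi^\circ\varphi(v)\}+s\varphi(0).$$
Multiply by $\Phi^\circ$ and integrate. Symmetry, the bound $K\Phi^\circ\le Z^\circ$ and (B3) yield
$$\mathbb E_0\psi\{K\Phi(Z)\}\le\mathbb E_0\{\Phi^\circ Z^\circ\varphi(v)\}+Cs\le\mathbb E_0\psi(Z)+Cs.\tag{B4}$$
This use of Jensen's inequality follows the relative entropy method for linear population models (Michel et al., 2005). Inequality (B3) carries it through the nonlinear rule.

*Step 4: incidence settles down.* By convexity,
$$\psi(z_n)-\psi\{K\Phi(Z_n)\}\le\psi'(z_n)\xi_n\le C|z_n-Z^\circ|\,|\xi_n|.$$
With (B4), this gives
$$\mathbb E_0\psi(z_n)\le\mathbb E_0\psi(Z_n)+Cs+C(1+\|z_n\|)\delta_n.\tag{B5}$$
Since $\psi(z)-mz^2$ is convex, we also have
$$\psi(Z_n)+mD_n^2\le\sum_kw_k\psi(z_{n-k}).$$
Integrate this and sum over $n=1,\dots,N+1$. The right side is then at most $\sum_{j=1-L}^N\mathbb E_0\psi(z_j)$. The terms with $j\le0$ contribute at most $C(1+I)$, and we bound the others by (B5).

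The terms $\mathbb E_0\psi(Z_n)$ with $n\le N$ cancel, and $\psi(Z_{N+1})\ge0$. What remains is
$$m\sum_{n=1}^{N+1}\|D_n\|^2\le C(1+I)+CNs+C\sum_{n=1}^N(1+\|z_n\|)\delta_n.$$
Let $s\to0$. The Cauchy–Schwarz inequality and (B2) give
$$\sum_{n=1}^{N+1}\|D_n\|^2\le C(1+I+N\Delta_N+N\Delta_N^2).\tag{B6}$$

*Step 5: the cost.* Condition 1 gives $|z_{n-k}-Z_n|\le D_n/\sqrt\omega$ for every $k$. Because $L\ge2$, both $z_n$ and $z_{n-1}$ enter $D_{n+1}$. Hence
$$|z_n-Z_n|\le|z_n-z_{n-1}|+|z_{n-1}-Z_n|\le(2D_{n+1}+D_n)/\sqrt\omega.$$
By (B1), $Z_n-K\Phi(Z_n)=Z_n-z_n+\xi_n$. Theorem 1 now gives
$$\mathbb E_0t_c(Z_n)\le\alpha A^*+C\|Z_n\|\big(\|D_n\|+\|D_{n+1}\|+\delta_n\big).\tag{B7}$$

It remains to compare $t_n$ with $t_c(Z_n)$. We have
$$|y_n-\eta(t_n)Z_n|=\Big|\sum_kw_k(1-\theta q_{n,k})(z_{n-k}-Z_n)\Big|\le D_n.$$
Combining this with (B1) and $|\hat Z_n-Z_n|\le d_n$,
$$|\eta(t_n)-\eta(t_c(Z_n))|\,\hat Z_n\le D_n+3d_n.$$
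If $t_n>0$, then $\Phi(\hat Z_n)<\hat Z_n$, so $\hat Z_n\ge1$ by Lemma 1(a). The slopes of $\eta$ have absolute value at least $\theta\omega$. Thus, whether or not $t_n>0$,
$$t_n\le t_c(Z_n)+(D_n+3d_n)/(\theta\omega).$$
Since $A_n=\mathbb E_0t_n$, inequality (B7) yields
$$(A_n-\alpha A^*)_+\le C(1+\|Z_n\|)\big(\|D_n\|+\|D_{n+1}\|+\delta_n\big).\tag{B8}$$

If $(1+I)/N+\Delta_N>1$, then (9) follows from $A_n\le L$. Otherwise, average (B8) over $n$ and apply the Cauchy–Schwarz inequality with (B2) and (B6). This proves (9).

Without errors, (8) shows that $\|Z_n\|$ is bounded, and (B6) shows that $\|D_n\|\to0$. The last assertion of the theorem then follows from (B8). ∎

*Proof of Corollary 1.* Write $\mathbb E$ for expectation over the epidemic and the recording. The Poisson variance gives
$$\mathbb E\|e_n\|^2=\nu^{-1}\sum_x\mathbb Ez_n(x)\le\lambda^{-1}\mathbb E\|z_n\|.$$
The binomial variance likewise gives $\mathbb E\|\hat z_j-z_j\|^2\le\lambda^{-1}\mathbb E\|z_j\|$, where $\hat z_j$ is the estimate of $z_j$.

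Let $U=N^{-1}\sum_{j=1-L}^N\mathbb E\|z_j\|^2$. It is finite because each Poisson mean is bounded by a linear function of earlier counts. For $N\ge L$, the preceding bounds imply $\mathbb E\Delta_N^2\le C\lambda^{-1}\sqrt U$. For $N\ge I$, inequality (B2) then gives $U\le C(1+\sqrt U)$. Hence $U\le C$ and $\mathbb E\Delta_N^2\le C/\lambda$. Take expectations in (9) and apply Jensen's inequality. ∎

## Appendix C. Proof of Theorem 3

Choose $a'\in(a,\alpha)$. Since $\theta\alpha/2=1-\sqrt m$, the number $g_0=R_0(1-\theta a'/2)$ exceeds 1. Take $w_k=\omega$ for $k<L$ and $w_L=W=1-(L-1)\omega$, where $\omega\le1/L$ is so small that $Wg_0>1$. Choose $\gamma\in(0,1)$ so small that
$$\gamma\le(a'-a)L/2,\qquad(1-\gamma)\log(Wg_0)+\gamma\log(W\sqrt m)\ge\gamma L.$$
Call day $n$ *costly* if $A_n\ge a'L/2$.

*Step 1: a homogeneous epidemic forces costly days.* Run the procedure with $\kappa\equiv R_0$ and no errors. Then each $z_n$ is constant in $x$. Since $q_{n,k}$ is nonincreasing in $k$, we have $\mathbb E_0q_{n,L}\le A_n/L$. Therefore
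$$z_n\ge R_0W(1-\theta A_n/L)\,z_{n-L}.$$
So $z_n/z_{n-L}$ is at least $W\sqrt m$ on every day, and at least $Wg_0$ on days that are not costly.

Suppose that fewer than $\gamma N$ of the first $N$ days are costly. Summing logarithms gives
$$\sum_{j=N-L+1}^N\log z_j\ge\gamma LN,$$
so some $z_j$ with $j\le N$ is at least $e^{\gamma N}>H$.

Now suppose that (i) fails. Then the event $\mathcal E=\{z_n\le H\text{ for all }n\le N\}$ has probability greater than $1/2$. On $\mathcal E$, at least $\gamma N$ days are costly, and $0\le y_n\le H$ for all $n\le N$.

*Step 2: hiding a bipartition.* The argument is in the style of statistical query lower bounds (Kearns, 1998). Pair the strata. Independently of the run above, give the two members of each pair opposite signs $\sigma(x)=\pm1$, using a separate fair coin for each pair.

Given a run in $\mathcal E$, the quantity $\langle\sigma,y_n\rangle$ is a sum of $M/2$ independent symmetric terms, each bounded by $H/M$. Hoeffding's inequality gives
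$$\Pr\{R_0|\langle\sigma,y_n\rangle|>\delta\}\le2\exp\{-M\delta^2/(R_0H)^2\}\le1/(6N).$$
Take a union bound over days and average over $\sigma$. It follows that, for some fixed $\sigma$, the event
$$\mathcal E'=\mathcal E\cap\{R_0|\langle\sigma,y_n\rangle|\le\delta\text{ for all }n\le N\}$$
has probability at least $1/3$.

*Step 3: the alternative epidemic.* Let
$$\kappa_\sigma(x,x')=R_0\{1-\sigma(x)\sigma(x')\}.$$
This kernel is symmetric and nonnegative, and its nonzero eigenvalues are $\pm R_0$. It satisfies Condition 2 with $\rho=\sqrt m$. Holding the strata with $\sigma=1$ for $L$ days, and no others, gives $R=R_0\sqrt m=1$. Hence $A^*\le L/2$ for this kernel.

Run the procedure under $\kappa_\sigma$ with the same internal randomness. Set $e_n=R_0\langle\sigma,y_n\rangle\sigma$ when this has norm at most $\delta$, and $e_n=0$ otherwise. In the first case, $K_\sigma y_n+e_n=R_0\mathbb E_0y_n$.

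By induction on $n$, the two runs have the same observations and the same rules through day $N$ on $\mathcal E'$. On each costly day,
$$A_n\ge a'L/2\ge aA^*+\gamma.$$
This is (ii). ∎
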